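# Energy Autarky in Polynomial Time: Tight Logarithmic Bounds on Additional Lossless Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autarky by Scheduling asks whether non-preemptive jobs with time windows can be powered by an energy forecast and a battery alone. The problem is NP-hard, so we ask how much more storage an efficient scheduler needs than an optimal one. Suppose that each of the $n$ jobs consumes at most $W$ energy and has at most $\phi$ possible starting times. For an ideal battery, which has no losses and no charging limit, we determine the answer up to a constant factor. Additional capacity $O(W\log\min\{n,\phi\})$, initially half charged, lets a polynomial-time algorithm match the optimum. Conversely, for every fixed $\phi\ge2$, it is NP-hard to distinguish instances that need no battery from instances for which a full battery of capacity $\Omega(W\log\phi)$ is too small. For unbounded $\phi$, the same holds with $\Omega(W\log n)$. The algorithm extends to other batteries if it also receives additional loading speed and energy to cover conversion losses. Finally, for ideal batteries and nonnegative forecasts, we show that the problem with binary-encoded energies is W[1]-hard in $n$, but becomes fixed-parameter tractable with additional capacity $\varepsilon W$.

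## 1 Introduction

A consumer who relies on solar or wind power can reconcile demand with supply by moving jobs in time or by storing energy. Bredereck, Fluschnik, and Heeger [4] combine both means in the problem Autarky by Scheduling (AbS). Their central parameter is the *flexibility* $\phi$, the largest number of starting times of a job. Their experiments show that flexibility can save much external energy. Their theorems show that exploiting it optimally is NP-hard already for $\phi=2$.

This hardness does not tell a planner what is lost by scheduling efficiently. A reduction may hinge on a shortfall that a very small battery would cover. It is therefore natural to measure the computational cost of flexibility in storage: *how much larger must the battery be for a polynomial-time algorithm to obtain the full benefit of flexibility?*

The unit for this question is the largest total energy $W$ of a single job. One might hope that room for a constant number of jobs always suffices, or fear that the requirement grows polynomially with the number of jobs. We show that it grows with the logarithm of the flexibility.

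**Our Contributions.** Table 1 lists our results for ideal batteries. The algorithms receive the additional capacity half charged. The lower bounds of Theorem 6 hold even if it is fully charged.

| Running time | Additional capacity | Reference |
|---|---|---|
| polynomial | $O(W\log\min\{n,\phi\})$ suffices | Theorem 2 |
| polynomial, for any fixed $\phi\ge 2$ | $\Omega(W\log\phi)$ is needed unless P = NP | Theorem 6 |
| polynomial, for unbounded $\phi$ | $\Omega(W\log n)$ is needed unless P = NP | Theorem 6 |
| $f(n,\varepsilon)\cdot\mathrm{poly}$ | $\varepsilon W$ suffices for nonnegative forecasts | Theorem 10 |
| $f(n)\cdot\mathrm{poly}$ | zero does not suffice unless FPT = W[1] | Theorem 11 |

*Table 1. Overview for ideal batteries. All hidden constants are absolute.*

The upper bound places no restriction on the forecast, the time windows, the job lengths, or the powers. For bounded flexibility, it depends neither on the number of jobs nor on the number of time steps.

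Our main technical contribution is the matching lower bound. Moving one job changes the consumption in any interval by at most $W$, so a battery that holds many jobs hides every individual decision. We construct a *switch*, a family of small jobs that nevertheless acts like one large indivisible job. If the switch is left between its two states, rounding errors on $\Omega(\log\phi)$ time scales add up in a single interval.

Theorem 11 answers question (Q1) of [4], which asks whether AbS is fixed-parameter tractable in the number of jobs. Complete proofs of the statements marked (★) are in the appendix.

## 2 Preliminaries

Logarithms are binary unless a base is given. For a function $f$ on time steps and a set $I$ of time steps, $f(I)=\sum_{t\in I}f(t)$. We write $\|y\|$ for the distance from $y$ to the nearest integer.

We use two known hardness results.

- Satisfiability is NP-hard when every clause has two or three literals and every variable occurs at most three times [17]. After eliminating pure literals, every literal occurs at most twice.
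- Multicolored Clique asks for a clique with one vertex from each color class of a vertex-colored graph. It is W[1]-hard in the number of colors [6].

## 3 Model, Problem Definition, and Parameters

**The Model.** We use the model of [4]. There are time steps $T=\{1,\dots,\tau\}$ and an explicitly listed forecast $F\colon T\to\mathbb Q$. Job $J_j$ has a release date $r_j$, a deadline $d_j$, a length $\ell_j$, and a power $e_j>0$. Its *horizon* is $\{r_j,\dots,d_j\}\subseteq T$. A schedule $\pi$ gives it a starting time in its nonempty *seat* $S_j=\{r_j,\dots,d_j-\ell_j+1\}$. The job then consumes $e_j$ in each of $\ell_j$ consecutive steps. The *load* $E_\pi(t)$ is the total consumption in step $t$.

A battery $(b_0,b_c,b_\ell,\lambda_{\rm in},\lambda_{\rm out})$ has an initial level $b_0$, a capacity $b_c\ge b_0$, a loading speed $b_\ell$, and two efficiencies in $(0,1]$. Let $\mathcal N(D)=\min\{\lambda_{\rm in}D,\ D/\lambda_{\rm out}\}$. With external energy $X\ge0$, the level starts at $B_\pi(1)=b_0$ and evolves by
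$$B_\pi(t+1)=\min\bigl\{b_c,\ B_\pi(t)+\min\{b_\ell,\ \mathcal N(F(t)+X(t)-E_\pi(t))\}\bigr\}.\tag{1}$$
The schedule is *feasible* if the level is nonnegative up to time $\tau+1$. Unless stated otherwise, $X=0$. We call a battery *ideal* if $\lambda_{\rm in}=\lambda_{\rm out}=1$ and $b_\ell\ge b_c$.

**Problem Definition.** AbS asks whether a feasible schedule exists. We write OPT for the least total external energy that makes some schedule feasible. We write CAP for the least capacity of an initially full ideal battery that admits a feasible schedule with $X=0$.

**Observation 1.** *A feasible schedule satisfies $E_\pi(I)\le F(I)+b_c$ for every interval $I$, and $E_\pi(I)\le F(I)+b_0$ for every prefix $I$ of $T$. For an ideal battery, these conditions are also sufficient.*

*Proof.* Let $D=F-E_\pi$. Necessity follows by summing $B_\pi(t+1)\le B_\pi(t)+D(t)$. For an ideal battery, (1) reads $B_\pi(t+1)=\min\{b_c,B_\pi(t)+D(t)\}$ as long as $B_\pi(t)\ge0$. So $B_\pi(t+1)$ is the minimum of $b_0+D([1,t])$ and the values $b_c+D([u,t])$ for $2\le u\le t+1$. ∎

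**Further Parameters.** Let
$$\phi=\max_j|S_j|,\qquad e=\max_j e_j,\qquad W=\max_j e_j\ell_j,\qquad L=\lceil\log\min\{n,\phi\}\rceil .$$
We assume $n,\phi\ge2$, since otherwise all schedules can be enumerated. A *fractional schedule* $z$ assigns a probability distribution $(z_{j,s})_{s\in S_j}$ to each job. Its expected load is $E_z$.

## 4 Related Work

**Scheduling and Complexity.** Bredereck et al. [4] study exact solvability. They give polynomial-time special cases, hardness results, an integer program, and an algorithm with running time $\phi^n\cdot\mathrm{poly}$. They also prove fixed-parameter tractability in $n$ when there is no battery. The outer layer of our main reduction follows the hardness proof for Graph Balancing by Ebenlendr, Krčál, and Sgall [8]. Our switch takes the place of their heavy variable edge.

**Demand-Response and Storage.** Closest to our question are Fagnon et al. [9], who also treat a battery as resource augmentation. Their tasks have equal power and no time windows, and they minimize the number of solar days used. They show that a large lossless battery makes a greedy algorithm optimal, whereas a lossy one does not help in the worst case. Fink [10] rounds a linear program for heat pumps and approximates the peak load within the power of one device. Madjidian, Roozbehani, and Dahleh [12] ask the reverse of our question, namely how much storage deferrable loads can emulate. Newman, Röglin, and Seif [15] approximate the maximum inventory in sequencing problems without time windows.

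**Rounding and Discrepancy.** Our algorithm adapts the linear-algebraic method of Beck and Fiala [2] and the halving argument that Bohus [3] uses for permutations (see [1, Section 2.3]). We run the halving separately in each block of $\phi$ steps, which replaces $\log n$ by $\log\phi$.

Accumulating errors along a path in a tree is a familiar source of discrepancy lower bounds. Examples are Hoffman's construction (see [13]) and the three permutations of Newman, Neiman, and Nikolov [14]. Our switch must additionally have two error-free states and consist of constant-power jobs that may start anywhere in their seats.

Charikar, Newman, and Nikolov [5] prove tight NP-hardness gaps for the discrepancy of general set systems. For Bin Packing, additive error $O(\log\mathrm{OPT})$ is achievable [11], while recent hardness results exclude constant error [16] and error $o(\log^*\mathrm{OPT})$ [7].

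## 5 Polynomial-Time Scheduling with a Larger Battery

**Theorem 2 (★).** *Let $K=24WL$ and $\eta=\lambda_{\rm in}\lambda_{\rm out}$. In deterministic polynomial time, one can compute external energy $X'$ and a schedule that is feasible with $X'$ and the battery*
$$(b_0+K,\ \ b_c+2K,\ \ b_\ell+48eL,\ \ \lambda_{\rm in},\ \ \lambda_{\rm out}),$$
*such that*
$$X'(T)\le \mathrm{OPT}+(1-\eta)\cdot\min\Bigl\{48eL\tau,\ \sum_je_j\ell_j\Bigr\}.$$
*Here OPT refers to the original battery. The final battery level is at least $K$.*

For a lossless battery, the schedule thus uses at most OPT external energy. In particular, it achieves autarky whenever the original instance allows it. The additional initial charge is returned at the end.

The proof rounds the solution of a linear program with the following lemma.

**Lemma 3 (★).** *For each job $J_j$ and each $i\in\{1,\dots,k\}$, let $G^i_j\colon\mathbb Z\to[0,1]\cap\mathbb Q$ be nondecreasing and polynomial-time computable. From a fractional schedule $z$, one can compute in polynomial time a schedule $\pi$ such that, for all $i$ and all $t\in T$,*
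$$\Bigl|\sum_jG^i_j(t-\pi(J_j))-\sum_{j,s}z_{j,s}G_j^i(t-s)\Bigr|\le 8kL .$$

*Proof sketch.* A monotone function cannot move far if its values at suitable checkpoints are held fixed. Each block of $\phi$ steps receives checkpoints in proportion to the influence of the undecided jobs on it. This gives fewer checkpoints than undecided jobs, so another job can be decided. A block renews its checkpoints whenever the influence has halved. It incurs no error while all of its steps are checkpoints. ∎

**Corollary 4.** *CAP can be approximated in polynomial time within additive error $16WL$.*

*Proof.* By Observation 1, CAP is the minimum over all schedules of $\max_I(E_\pi(I)-F(I))$, where the interval $I$ may be empty. Minimize this expression over fractional schedules by linear programming. Apply Lemma 3 with $k=1$ to the cumulative consumption of each job divided by $W$. Every prefix load changes by at most $8WL$, so every interval load changes by at most $16WL$. ∎

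This proof also applies to jobs with arbitrary nonnegative power profiles.

**Remark 5.** For fixed efficiencies with $\eta<1$, some additional external energy in Theorem 2 is unavoidable unless P = NP. This follows from an energy balance as in [9]. Take a Unary Bin Packing instance, padded with unit items so that its total size equals the total bin capacity. Represent bins by time steps as in [4, Theorem 15], and concatenate many copies. For a no-instance, each copy has a total deficit of at least 1 and an equal surplus, so it lowers the level by at least $1/\lambda_{\rm out}-\lambda_{\rm in}>0$. Polynomially many copies exhaust an initial charge of $O(W\log\phi)$.

## 6 Hardness Results

The capacity bounds of Theorem 2 and Corollary 4 are optimal up to a constant factor, for each value of the flexibility.

**Theorem 6 (★).** *For every fixed integer $\phi^*\ge2$, it is NP-hard to distinguish the following cases, even for instances with $\phi\le\phi^*$ and a constant forecast:*

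1. *Some schedule is feasible without a battery.*
2. *No schedule is feasible with any battery of capacity at most $W\log(\phi^*)/11000$.*

*For unbounded flexibility, the same holds with capacity $\gamma W\log n$, where $\gamma>0$ is an absolute constant.*

The reduction uses one copy of the following gadget per Boolean variable.

**Definition 7.** A *$(P,C)$-switch* consists of a forecast $F$ on an interval of time steps and of jobs with total energy at most 1 each, whose horizons lie in that interval. The first and last steps are the *ports* and have forecast $P\in\mathbb N$. We require:

- **(S1)** For either port, some schedule with $E_\pi\le F$ puts no load on that port.
- **(S2)** Every schedule with $E_\pi(I)\le F(I)+C$ for all intervals $I$ avoiding the ports puts load at least $0.9P$ on one of the ports.

One job of unit length and unit power on two steps is a $(1,1/100)$-switch. With it, our reduction is essentially that of [8]. The difficulty is to make $C$ much larger than the energy of a job.

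**Lemma 8 (★).** *For every integer $H\ge1$, a $(2H,\ H/1000)$-switch with $4\cdot20^H$ steps and an integer forecast can be constructed in time $2^{O(H)}$.*

*Proof sketch.* A bundle of identical thin jobs, the *driver*, can cover either port. Further bundles sit at the nodes of a ternary tree of height $H$, and the leaves correspond to nested test intervals. The powers are chosen so that moving all bundles to their opposite sides changes the load of no test interval.

Suppose that a fraction $y$ of the driver moves. To preserve the balance, every bundle should move the same fraction. However, the two bundles at a node contain $N$ and $N+1$ jobs, so one of them misses its target by at least $\|y\|/2$ jobs. This overloads all tests below one child by $\Omega(\|y\|)$. Following such children leads to a test with overload $\Omega(H\|y\|)$. ∎

The construction also limits rounding, without any complexity assumption.

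**Corollary 9 (★).** *For every integer $\phi^*\ge2$, some instance with $\phi\le\phi^*$ has a fractional schedule with $E_z\le F$, although $\mathrm{CAP}>W\log(\phi^*)/11000$.*

## 7 Parameterized Complexity

### 7.1 An FPT Result

If the running time may depend arbitrarily on $n$, then a small fraction of one job's energy suffices.

**Theorem 10 (★).** *Suppose that $F\ge0$ and the battery is ideal, and let $0<\varepsilon\le1$. In time $(n/\varepsilon)^{O(n^2/\varepsilon)}\cdot\mathrm{poly}$, one can either correctly report that no feasible schedule exists, or find a schedule that is feasible for the ideal battery with initial level $b_0+\varepsilon W$ and capacity $b_c+2\varepsilon W$.*

### 7.2 W-Hardness

The augmentation in Theorem 10 cannot be dropped unless FPT = W[1].

**Theorem 11 (★).** *AbS with binary-encoded energies is W[1]-hard when parameterized by $n$, even if $F\ge0$ and the battery is ideal.*

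## 8 Conclusion

For ideal batteries, and assuming P ≠ NP, the worst-case price of scheduling in polynomial time is $\Theta(W\log\phi)$ additional storage. A large community with bounded flexibility therefore needs only a bounded reserve, but no constant multiple of $W$ serves all flexibilities.

Several questions remain. We have not optimized the constants, and the two bounds are far apart in this respect. We do not know whether the additional capacity may start empty, or whether the loading speed and the loss term in Theorem 2 have optimal order. Our switch also combines very different job lengths, so it would be useful to measure the rounding error on appliance data such as those in [4].

# Appendix

## A Additional Material for Section 5

### A.1 Proof of Lemma 3

Cover $T$ by consecutive disjoint blocks of $\phi$ integers. A *cell* $c$ consists of an index $i$ and a block $\{a,\dots,a+\phi-1\}$. For this cell, define
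$$f_{j,s}(t)=G_j^i(t-s)-G_j^i(a-r_j-\phi+1),$$
$$m_{j,c}=G_j^i(a-r_j+\phi-1)-G_j^i(a-r_j-\phi+1).$$
For $s\in S_j$, the function $f_{j,s}$ is nondecreasing on the block and takes values in $[0,m_{j,c}]$. The argument ranges that define $m_{j,c}$ are disjoint for every second block. Hence
$$\sum_c m_{j,c}\le2k\quad\text{for every }j.\tag{2}$$

We modify $z$ in rounds and keep it a fractional schedule. Since the variables of each job sum to one, the change of $\sum_{j,s} z_{j,s}G_j^i(t-s)$ equals the change of $\sum_{j,s} z_{j,s}f_{j,s}(t)$. A job whose variables are integral is never changed again. Let $U$ be the current set of the other jobs, and let $M_c=\sum_{j\in U}m_{j,c}$.

**Phases.** Each cell passes through its own sequence of phases. At the start of a phase, record $U'=U$ and $M=M_c$, and consider
$$Z(t)=\sum_{j\in U'}\sum_s z_{j,s}f_{j,s}(t).$$
However $z$ changes, $Z$ remains nondecreasing on the block with values in $[0,M]$. Choose the *checkpoints* of the phase from the initial values of $Z$ as follows.

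- (a) If $M\ge4k\phi$, choose all points of the block.
- (b) If $8k\le M<4k\phi$, then for each integer $g\ge1$ with $8kg\le M$, choose the last point with $Z<8kg$ and the first point with $Z\ge8kg$, where these exist.
- (c) If $M<8k$, choose no point.

A phase of type (a) or (b) ends as soon as $M_c\le M/2$. While it lasts, it has at most $M/(4k)<M_c/(2k)$ checkpoints. A phase of type (c) never ends. By (2), all cells together have fewer than $|U|$ checkpoints whenever $U\ne\emptyset$.

**Rounds.** Consider all fractional assignments of the jobs in $U$ that preserve the value of $Z$ at every checkpoint of every cell. They form a nonempty polytope, defined by nonnegativity and fewer than $2|U|$ equations. Move to a vertex. It has fewer than $2|U|$ positive variables, so some job becomes integral. Then update $U$ and the phases.

There are at most $n$ rounds. After clearing the input denominators, each round multiplies the common denominator of $z$ by at most a determinant of polynomial bit length. The running time is therefore polynomial.

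**Error.** A phase of type (a) does not change $Z$, and one of type (c) changes it by less than $8k$.

For type (b), fix $t$ and let $g=\lfloor Z(t)/(8k)\rfloor$ at the start of the phase. Either $g=0$, or some checkpoint at or before $t$ has value at least $8kg$. Likewise, either $M<8k(g+1)$, or some checkpoint at or after $t$ has value below $8k(g+1)$. By monotonicity, $Z(t)$ stays in $[8kg,\,8k(g+1)]$.

The first phase of type (b) in a cell has $M<4k\min\{n,\phi\}$, since $M\le n$. Each further phase at least halves $M$. An $h$-th phase of type (b) thus requires $2^h<\min\{n,\phi\}$, so $h\le L-1$. Including the phase of type (c), the total change is at most $8kL$. ∎

### A.2 Proof of Theorem 2

Minimize $\sum_tX_t$ over fractional schedules $z$, values $X_t\ge0$, and levels $B_1,\dots,B_{\tau+1}\in[0,b_c]$, subject to $B_1=b_0$ and
$$B_{t+1}-B_t\le\min\{b_\ell,\ \mathcal N(D_t)\},\qquad\text{where } D_t=F(t)+X_t-E_z(t).$$
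This is a linear program because $\mathcal N$ is a minimum of linear functions. By (1), its value is at most OPT.

Apply Lemma 3 to an optimal solution, with $k=3$ and
$$G^1_j(u)=\frac{e_j}{W}\min\{\ell_j,\max\{0,u+1\}\},\qquad G^2_j(u)=\frac{e_j}{e}\mathbf 1_{u\ge0},\qquad G^3_j(u)=\frac{e_j}{e}\mathbf 1_{u\ge\ell_j}.$$
The cumulative consumption of job $J_j$ is given by $WG_j^1$, and its load by $e(G_j^2-G_j^3)$. Therefore $\xi_t=E_z(t)-E_\pi(t)$ satisfies
$$\Bigl|\sum_{u\le t}\xi_u\Bigr|\le K,\qquad|\xi_t|\le48eL .$$

Set $X'(t)=X_t+(1-\eta)\max\{0,-\xi_t\}$. The claimed bound on $X'(T)$ follows from $-\xi_t\le\min\{48eL,E_\pi(t)\}$.

The new net energy is $D'_t=D_t+\zeta_t$, where $\zeta_t=\xi_t$ if $\xi_t\ge0$ and $\zeta_t=\eta\xi_t$ otherwise. In both cases, $\mathcal N(\zeta_t)=\lambda_{\rm in}\xi_t$. A minimum of linear functions is superadditive, so
$$\mathcal N(D'_t)\ge\mathcal N(D_t)+\lambda_{\rm in}\xi_t .$$

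Now let $\tilde B_t=B_t+K+\lambda_{\rm in}\sum_{u<t}\xi_u$. Then $\tilde B_1=b_0+K$, all $\tilde B_t$ lie in $[0,b_c+2K]$, and
$$\tilde B_{t+1}-\tilde B_t\le\min\{b_\ell+48eL,\ \mathcal N(D'_t)\}.$$
By induction using (1), the level of the larger battery is at least $\tilde B_t\ge0$ at every time $t$. Finally, $\sum_{u\in T}\xi_u=0$, so $\tilde B_{\tau+1}\ge K$. ∎

## B Additional Material for Section 6

### B.1 Proof of Lemma 8

Let $P=2H$, $C=H/1000$, and $s=20^{H-1}$. In this proof, time steps are the unit intervals between consecutive integers, and $|A|$ is the length of an interval $A$. The switch occupies $[-40s,40s]$.

**The tree and the tests.** The nodes are the words over $\{-1,0,1\}$ of length at most $H$. The root $o$ is the empty word. An inner node $v$ has *scale* $s_v=20^{H-1-|v|}$. Set $\alpha_o=\beta_o=30s$ and $p_o=2P$. For each child $vi$, set
$$\alpha_{vi}=\alpha_v+4is_v,\qquad\beta_{vi}=\beta_v+8is_v,\qquad p_{vi}=\begin{cases}-p_v&\text{if }i=\pm1,\\-3p_v&\text{if }i=0.\end{cases}$$
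The *tests* are the intervals $I_q=[-\alpha_q,\beta_q]$ for all leaves $q$, together with $I_*=[-40s+1,\,40s-1]$.

**The bundles.** A *bundle* $g$ is specified by a left position $A_g$, a right position $A'_g$ of the same length, a nonzero integer $p_g$, and a size $m_g$. It consists of $m_g$ identical jobs of length $|A_g|$ and power $|p_g|/m_g$. Their horizon runs from the left end of $A_g$ to the right end of $A'_g$. We create the following bundles.

- The *driver* has positions $[-40s,-20s]$ and $[20s,40s]$, with $p_g=-P$ and $m_g=20sP$.
- Each inner node $v$ has two bundles $(v,\sigma)$, where $\sigma=\pm1$. Their positions have length $10s_v$ and centers $-(\alpha_v+2\sigma s_v)$ and $\beta_v+4\sigma s_v$. Both have $p_g=p_v$. With $N_v=10s_v|p_v|$, their sizes are $N_v$ for $\sigma=-1$ and $N_v+1$ for $\sigma=1$.

Every job has energy at most 1, with equality for the driver jobs. For a test $I$, let
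$$\Delta_g(I)=|I\cap A'_g|-|I\cap A_g| .$$

**Geometry.** All positions and test endpoints belonging to the subtree of an inner node $v$ lie within $9s_v$ of $-\alpha_v$ on the left, and within $9s_v$ of $\beta_v$ on the right. This follows by induction from $8s_v+9s_v/20\le9s_v$. In particular, those belonging to the subtree of a child $vi$ lie within $s_v$ of $-\alpha_{vi}$ and $\beta_{vi}$.

Both $\alpha_{vi}$ and $\beta_{vi}$ increase with $i$ in steps of at least $4s_v$. This has two consequences.

- The tests are nested, and each contains $[-21s,21s]$. The largest is $I_*$, and it contains the positions of all bundles other than the driver.
- If the inner node $v$ is not an ancestor of the leaf $q$, then the two positions of $(v,\sigma)$ lie both inside or both outside $I_q$. To see this, consider the last common ancestor of $v$ and $q$. Hence $\Delta_{(v,\sigma)}(I_q)=0$.

Fix a leaf $q$. For each node $v$ on the path from the root to $q$, let
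$$\theta_v=(\beta_q-\beta_v)-(\alpha_q-\alpha_v).$$
Then $\theta_q=0$. If the path continues from $v$ to $vi$, then
$$\theta_v=4is_v+\theta_{vi},\qquad|\theta_{vi}|\le 4s_v/19<s_v/4.\tag{3}$$

If $i\in\{0,\sigma\}$, the endpoints of $I_q$ are within $3s_v$ and $5s_v$ of the left and right centers of $(v,\sigma)$. They thus lie in the two positions. The overlaps are $5s_v+\alpha_q-\alpha_v-2\sigma s_v$ on the left and $5s_v+\beta_q-\beta_v-4\sigma s_v$ on the right. This gives $\Delta_{(v,\sigma)}(I_q)=\theta_v-2\sigma s_v$.

If $i=-\sigma$, both endpoints are at least $5s_v$ from the respective centers, and the positions lie both inside or both outside $I_q$. In summary,
$$\begin{array}{c|ccc}
 & i=-1 & i=0 & i=1\\ \hline
\Delta_{(v,-1)}(I_q) & \theta_{vi}-2s_v & \theta_{vi}+2s_v & 0\\
\Delta_{(v,1)}(I_q) & 0 & \theta_{vi}-2s_v & \theta_{vi}+2s_v
\end{array}\tag{4}$$

**Balance.** We claim that every test $I$ satisfies
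$$\sum_gp_g\Delta_g(I)=0.\tag{5}$$
For $I_*$, every term vanishes. For $I_q$, the column sum in (4) equals $(\theta_v+\theta_{vi})/2$ if $i=\pm1$, and $(\theta_v+3\theta_{vi})/2$ if $i=0$. In either case, the two bundles of the ancestor $v$ contribute $(p_v\theta_v-p_{vi}\theta_{vi})/2$. Along the path, these contributions telescope to $p_o\theta_o/2=P\theta_o$. The driver contributes $-P(\beta_q-\alpha_q)=-P\theta_o$, which proves (5).

**The forecast and the fillers.** In *state 0*, bundles with $p_g>0$ take their left positions, and all others take their right positions. In *state 1*, every bundle takes the opposite position. Let $E_0$ and $E_1$ be the resulting loads. They are integer-valued, and (5) says that $E_0(I)=E_1(I)$ for every test $I$.

Set $F=E_0+E_1$. Only the driver reaches the ports, so each port has forecast $P$.

List the tests as $I^1\subseteq I^2\subseteq\dots\subseteq I_*$, and let $I^0=\emptyset$. For each $h$, add
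$$E_0(I^h\setminus I^{h-1})=E_1(I^h\setminus I^{h-1})$$
*fillers*, which are jobs of length 1 and power 1 with horizon $I^h$. This completes the construction. Since $|p_v|\le 2P\cdot3^H$, the number of jobs and all forecast values are $2^{O(H)}$.

**Proof of (S1).** Put the bundles in state $y\in\{0,1\}$. For each $h$, place the fillers with horizon $I^h$ so that they reproduce $E_{1-y}$ on $I^h\setminus I^{h-1}$. The load then equals $F$ on $I_*$ and on the port covered by the driver. The other port has no load, and the choice of $y$ determines which port this is.

**Proof of (S2).** Consider a schedule with $E_\pi(I)\le F(I)+C$ for all tests $I$. The fillers put at least $E_0(I)$ into $I$, and $F(I)=2E_0(I)$. Thus
$$\text{the bundles put at most }E_0(I)+C\text{ into each test }I.\tag{6}$$

Slide each bundle job to its left position if it starts at or before 0, and to its right position otherwise. Each job has length at most $20s$, and each test contains $[-21s,21s]$. So sliding increases no overlap with a test, and (6) remains true.

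Let $y_g$ be the fraction of bundle $g$ that is now in its state-1 position, and let $y$ be this fraction for the driver. The bundle load of a test $I$ is $E_0(I)+\sum_gy_gp_g\Delta_g(I)$. Put $x_g=(y_g-y)p_g$, which is zero for the driver. By (5) and (6),
$$\sum_gx_g\Delta_g(I_q)\le C\quad\text{for every leaf }q.\tag{7}$$

Fix an inner node $v$. Write $x_\pm=x_{(v,\pm1)}$ and $x=\max\{|x_-|,|x_+|\}$. For either bundle $g$ of $v$, the number $m_gy_g$ is an integer, and $m_g\le20s_v|p_v|$. Hence $|x_g|\ge\|m_gy\|/(20s_v)$. The triangle inequality gives $\|N_vy\|+\|(N_v+1)y\|\ge\|y\|$, so
$$x\ge\frac{\|y\|}{40s_v}.\tag{8}$$

Ignore the terms $\theta_{vi}$ in (4) for a moment. The contribution of $v$ to (7), for leaves below its three children, is then
$$-2s_vx_-,\qquad2s_v(x_--x_+),\qquad2s_vx_+ .$$
These numbers sum to zero, and one of them has absolute value at least $2s_vx$. So the largest is at least $s_vx$. By (3), the ignored terms change it by at most $s_vx/2$. Therefore $v$ has a child such that, for *every* leaf below that child, the contribution of $v$ is at least $s_vx/2$. By (8), this is at least $\|y\|/80$.

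Follow such children from the root to a leaf $q$. Its $H$ inner ancestors contribute at least $H\|y\|/80$ to (7), and all other bundles contribute zero. Hence
$$\min\{y,1-y\}=\|y\|\le80C/H=0.08 .$$

Now return to the original schedule. A port can be covered only by driver jobs that were slid to its side, so one port has load at most $0.08P$. The total energy of all bundles is $E_0(I_*)+P$. By (6), the two ports together have load at least $P-C$. The other port thus has load at least $0.92P-C\ge0.9P$. ∎

### B.2 Proof of Theorem 6

Take a formula with two or three literals per clause and at most two occurrences of each literal. Take also a $(P,C)$-switch with $C\le P/100$.

**Construction.** The time line consists of one copy of the switch per variable, followed by one step per clause. Let $\tau$ be its length. Associate the two ports of a variable's switch with its two literals. The step of a clause with $k$ literals has forecast $(k-1)P/2$.

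For each occurrence of a literal in a clause, add a *wire* consisting of $P\tau$ jobs of power $1/(2\tau)$. Their horizon runs from the literal's port to the clause's step, and their length is one less than the length of that horizon. Each wire job thus has flexibility two and energy below 1. It covers exactly one end of its horizon and all steps strictly between the ends.

For each wire, increase the forecast by $P/2$ on these intermediate steps. This increase cancels the wire's load there in every schedule, so we disregard both below.

**(⇒)** Suppose that the formula has a satisfying assignment. Use (S1) to leave the port of each true literal without switch load. Let the wires of true literals cover their ports, and let the other wires cover their clause steps. The port of a true literal receives load at most $2\cdot P/2$. The step of a clause with $k$ literals receives at most $(k-1)P/2$. So no battery is needed.

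**(⇐)** Suppose that a schedule is feasible with a battery of capacity at most $C$. By Observation 1 and (S2), each switch puts load at least $0.9P$ on one of its ports. Choose one such port per variable and declare its literal false.

By Observation 1, the wires put at most $0.1P+C$ on a chosen port. Each wire of a false literal therefore puts at least $0.4P-C$ on its clause step. If all $k\le3$ literals of a clause were false, then
$$k(0.4P-C)\le(k-1)P/2+C .$$
This implies $0.2P\le4C$, a contradiction. So the assignment satisfies the formula.

**Parameters.** In each of the following cases, $W=1$ and the reduction runs in polynomial time.

- For $2\le\phi^*<80$, use the two-step switch. Then $C=1/100\ge\log(\phi^*)/11000$.
- For $\phi^*\ge80$, use Lemma 8 with $H=\lfloor\log_{20}(\phi^*/4)\rfloor$. Every job has flexibility at most $4\cdot20^H\le\phi^*$. Moreover, $\log\phi^*<2+(H+1)\log20\le11H$, so $C\ge\log(\phi^*)/11000$.
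- For unbounded flexibility, use $H=\lceil\log N\rceil$, where $N\ge2$ is the size of the formula. Then $n=N^{O(1)}$, and hence $C=\Omega(\log n)$.

Finally, all forecast values are polynomially bounded multiples of $1/2$. Raise them to their maximum, and cancel the increase by jobs of length 1, power $1/2$, and flexibility 1. This makes the forecast constant and preserves the bounds above. ∎

### B.3 Proof of Corollary 9

Apply the construction of Section B.2 to the unsatisfiable formula consisting of all four clauses on two variables. Then $\mathrm{CAP}>C$.

For the fractional schedule, average the two schedules from (S1) in each switch, and split each wire equally between its ends. Each port receives load at most $P/2+2\cdot P/4=P$, and each clause step receives $P/2$. Hence $E_z\le F$. ∎

## C Additional Material for Section 7

### C.1 Proof of Theorem 10

Let $m=\lceil n/\varepsilon\rceil$. Represent job $J_j$ by $m$ *pulses* of energy $e_j\ell_j/m$, the $i$-th of which occurs in step $\pi(J_j)+\lceil i\ell_j/m\rceil-1$. Let $Q_\pi$ be the load of the pulses. After a job has run for $u$ steps, $\lfloor um/\ell_j\rfloor$ of its pulses have occurred. Hence
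$$0\le E_\pi(I)-Q_\pi(I)\le\varepsilon W\quad\text{for every prefix }I.$$

Call $\pi$ *good* if $Q_\pi(I)\le F(I)+b_c+\varepsilon W$ for all intervals and $Q_\pi(I)\le F(I)+b_0$ for all prefixes. By Observation 1, every feasible schedule is good, and every good schedule is feasible for the larger battery. It remains to find a good schedule if one exists.

Try all $(nm)!$ orders of the pulses. For a given order, let $t_p$ and $\mu_p$ be the time and the energy of the $p$-th pulse. The function $\Phi(t)=F([1,t])$ is nondecreasing because $F\ge 0$. So a schedule is good and respects the order if and only if, for all $p\le q$,
$$t_p\le t_q,\qquad \sum_{i=p}^q\mu_i\le\Phi(t_q)-\Phi(t_p-1)+b_c+\varepsilon W,\qquad\sum_{i=1}^q\mu_i\le\Phi(t_q)+b_0 .$$

Start all jobs at their release dates. While a condition is violated for some pair $(p,q)$, delay the job that owns pulse $q$ by one step. Abandon the order if this job leaves its seat.

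A violated condition stays violated if $t_q$ is unchanged and $t_p$ does not decrease. By induction, every solution for this order therefore starts every job at least as late as the current schedule does. So the procedure finds a solution whenever one exists, and it makes at most $n\phi$ delays. ∎

### C.2 Proof of Theorem 11

**An equation with lists.** Take an instance of Multicolored Clique with $\kappa\ge2$ colors and vertices $0,\dots,N-1$, and let $m=N^2$. For each color $i$, create a variable $x_i$ whose *list* of allowed values is the color class. For $i<i'$, create a variable $x_{ii'}$. Its list contains $m-Nu-u'$ for each edge $uu'$ whose ends have colors $i$ and $i'$, respectively. We may assume that no list is empty.

A multicolored clique exists if and only if the equations
$$Nx_i+x_{i'}+x_{ii'}=m\qquad(i<i')$$
have a solution in the lists. On the lists, every left-hand side lies in $[0,2m)$. Multiplying the equations by distinct powers of $2m$ and adding them thus gives one equivalent equation. After renaming the variables, it reads
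$$\sum_{j=1}^k a_jx_j=b,\qquad x_j\in\Lambda_j\subseteq\{0,\dots,m\}.\tag{9}$$
Here $k=O(\kappa^2)$, all $a_j$ are positive integers, and $0\le b\le m\sum_ja_j$.

**Construction.** For each $j$, create two jobs $J_j$ and $J'_j$ of power $a_j$ and flexibility $m+1$. The first and last $m$ steps of such a job's horizon are its *start zone* and *end zone*. If the job is delayed by $x\in\{0,\dots,m\}$, it is active in the steps $i>x$ of its start zone and the steps $i\le x$ of its end zone. It is always active between the zones. We add this compulsory load to the forecast and disregard both below.

The battery is ideal, with $b_0=0$ and $b_c=1+m\sum_ja_j$. The time line consists of segments $0,\dots,k+1$. Each begins with a separate step of forecast $b_c$, which fills the battery. Each segment also has a *budget* $R\in[0,b_c)$. It is enforced by a separate *drain step*, which holds an inflexible unit-length job of power $b_c-R$. Unless specified, the forecast is zero. After their first steps, the segments continue as follows.

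- Segment 0 contains its drain step and a common start zone of all $J_j$. Its budget is $m\sum_ja_j-b$.
- Segment $j\in\{1,\dots,k\}$ contains the start zone of $J'_j$, its drain step, and the end zone of $J_j$, in this order. Step $i$ of the start zone has forecast $a_j$ if $i\notin\Lambda_j$. Step $i$ of the end zone has forecast $a_j$ if $i-1\notin\Lambda_j$. The budget is $a_j(|\Lambda_j|-1)$.
- Segment $k+1$ contains its drain step and a common end zone of all $J'_j$. Its budget is $b$.

The construction takes polynomial time, has $F\ge 0$, and uses $3k+2$ jobs.

**Correctness.** Let $x_j$ and $x'_j$ be the delays of $J_j$ and $J'_j$. The level stays nonnegative in the first and last segments exactly if
$$\sum_ja_jx_j\ge b\ge\sum_ja_jx'_j.\tag{10}$$

In segment $j$, the battery remains full during the first $x'_j$ steps of the start zone. From then on, its level does not rise until $J_j$ has ended, and it does not fall afterwards. Its lowest level is therefore
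$$a_j\bigl(|\Lambda_j|-1-|\Lambda_j\cap(x'_j,m]|-|\Lambda_j\cap[0,x_j)|\bigr).$$
This is nonnegative exactly if some $u\in\Lambda_j$ satisfies $x_j\le u\le x'_j$.

Since all $a_j$ are positive, these conditions together with (10) force $x_j=x'_j\in\Lambda_j$ for all $j$, which gives a solution of (9). Conversely, using a solution of (9) as the delays of both $J_j$ and $J'_j$ gives a feasible schedule. ∎
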